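# Charge cumulants in Jacobi ensembles of random matrices: a sharp threshold for the $1/N$ expansion in chaotic cavities with nearly equal leads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine up to which order the $1/N$ expansion describes the ensemble-averaged charge cumulants of a chaotic cavity. We assume $\beta=1,2,4$ and ideal leads whose channel numbers $N_1,N_2\to\infty$ differ by a fixed amount. On the scale of the even cumulants, the leading term first fails at the order
$$0.5988\ldots\,(N_1+N_2)+1.87\ldots\left(\tfrac12+\tfrac2\beta\right)\log(N_1+N_2)+O(1).$$
Keeping further terms, up to a small multiple of $N$ of them, does not move this threshold. From there to order $(1-\varepsilon)(N_1+N_2)$ we find the asymptotic error for at least one parity of the order. The results extend to Jacobi ensembles with generic fixed exponents (one of them positive if $\beta=4$).

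**Contents.** 1. Introduction · 2. Generating function · 3. Cumulants of large order · 4. Conclusions · A. Counting statistics in open cavities · B. Large $N$ asymptotics for Jacobi functions

## 1. Introduction

The shifted Jacobi ensemble consists of $N$ points of $[0,1]$ with joint probability density
$$\mathcal P(T_1,\dots,T_N)\propto\prod_{i<j}|T_i-T_j|^\beta\prod_{j}T_j^{a}(1-T_j)^{b}.\tag{1}$$
**Throughout, $\beta\in\{1,2,4\}$, the exponents $a,b>-1$ stay fixed as $N\to\infty$, and $a>0$ if $\beta=4$.** Constants may depend on $\beta,a,b$. These assumptions cover the transmission eigenvalues of a chaotic cavity with $|N_1-N_2|$ fixed (Appendix A).

Let $\rho$ be the one-point density, normalized to 1, and let $\tau_n=\langle\sum_jT_j^n\rangle$. The averaged cumulants $C_k$ of the transmitted charge [2] are defined by
$$F(\chi)=\Big\langle\sum_j\log\big(1+T_j(e^\chi-1)\big)\Big\rangle=\sum_{k\ge1}C_k\frac{\chi^k}{k!}.$$
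In terms of Stirling numbers of the second kind,
$$C_k=\sum_{n=1}^k(-1)^{n-1}(n-1)!\left\{{k\atop n}\right\}\tau_n.\tag{2}$$

Livan and Vivo [1] computed $\tau_n$ at finite $N$, as did Mezzadri and Simm [3]. Livan and Vivo also proposed to obtain the large $N$ behaviour by expanding $\rho$ in powers of $1/N$ and integrating each term. They checked the first term, the arcsine law, for fixed exponents and fixed $n$.

The leading order of all cumulants is known [4, 5], as are corrections to the moments [3, 6] and recursions generating all further corrections [7]. Novaes [8] compared exact and limiting cumulants at low orders. To our knowledge, these expansions have been justified only at fixed order.

Two known effects suggest that the order cannot grow freely. High cumulants are governed by the complex singularities of their generating function [9]. Also, finite $N$ densities contain oscillations of relative size $N^{-2/\beta}$ which no power series describes; see [10] for the Gaussian and Laguerre ensembles. This paper does two things:

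- it locates, up to $O(1)$, the order at which truncations of the $1/N$ expansion stop describing $C_k$;
- it computes the term that takes over.

For fixed $k\ge2$, write the expansion and its truncations as
$$C_k\sim\sum_{j\ge0}c_{k,j}N^{1-j},\qquad C_k^{[p]}=\sum_{j<p}c_{k,j}N^{1-j}.\tag{3}$$
The $c_{k,j}$ are the numbers that termwise integration is meant to produce. The arcsine law gives $C_k^{[1]}=2N(1-2^{-k})B_k/k$, where $B_k$ is a Bernoulli number. We measure errors on the scale
$$E_k=\frac{4N\,(k-1)!}{(2\pi)^k},$$
since $E_k\le|C_k^{[1]}|\le\frac{\pi^2}{8}E_k$ for even $k$. Put
$$\hat a=\tfrac2\beta(a+1)-1,\qquad \hat b=\tfrac2\beta(b+1)-1,\qquad M=2N+\hat a+\hat b+1-\tfrac2\beta,\tag{4}$$
$$\Lambda_k=\cos\pi\hat a+(-1)^k\cos\pi\hat b .$$
For a cavity, $M=N_1+N_2$. Finally, for $0<\alpha<1$ define
$$\psi(\alpha)=\max_{x>0}\Big[\log\tanh\frac x4+\alpha\log\frac{2\pi}{x}\Big].\tag{5}$$
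The maximum is attained at the unique root $x(\alpha)$ of $x/(2\sinh\frac x2)=\alpha$.

We have $\psi<0$ when $x(\alpha)\ge2\pi$. For larger $\alpha$, the derivative $\psi'=\log(2\pi/x)$ is positive, and $\psi\to\log(\pi/2)>0$ as $\alpha\to1$. Thus $\psi$ has exactly one zero:
$$\alpha_*=0.5988\ldots,\qquad \lambda_*:=\psi'(\alpha_*)=0.533\ldots$$

**Theorem.** *Fix $\varepsilon\in(0,\frac13)$ and $p\ge1$. Uniformly in $k$,*
$$\boxed{\ \frac{C_k-C_k^{[p]}}{E_k}=O(N^{-p})+\begin{cases}0,&2\le k<M/2,\\[2pt] \big[\Lambda_k+O(N^{-1/2})\big]\,\Omega_k,&M/2\le k\le(1-\varepsilon)M,\end{cases}\ }\tag{6}$$
*where, with $\alpha=k/M$ and $x=x(\alpha)$,*
$$\Omega_k=\Gamma\Big(1+\frac2\beta\Big)\Big(\frac{x}{4k}\Big)^{2/\beta}\frac{\alpha\,e^{M\psi(\alpha)}}{\sqrt{2\pi k\,\big(\frac x2\coth\frac x2-1\big)}} .\tag{7}$$
*Moreover, there is $\gamma>0$ such that $C_k^{[p]}-C_k^{[1]}=O(E_k/N)$ uniformly in $k\ge2$ and $1\le p\le\gamma N$.*

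**Corollary.** *Suppose that $\cos\pi\hat a$ and $\cos\pi\hat b$ are not both zero, as is the case for the cavities of Appendix A. Fix $\eta>0$. Uniformly in $1\le p\le\gamma N$, the first $k\ge2$ with $|C_k-C_k^{[p]}|>\eta E_k$ is $k_*+O(1)$, where*
$$\boxed{\ k_*=\alpha_*M+\frac1{\lambda_*}\Big(\frac12+\frac2\beta\Big)\log M.\ }\tag{8}$$
*If $k/M$ stays in a compact subset of $(\alpha_*,1)$ and $\Lambda_k\ne0$, then $C_k\sim\Lambda_k\Omega_kE_k$. This is exponentially larger than all these truncations.*

The number of terms needed therefore jumps from one to more than $\gamma N$. For cavities with $\beta=2$, Appendix A shows that $O(N)$ terms do suffice when $k\le(1-\varepsilon)M$.

In Section 2 we write $F''$ exactly for each $\beta$ and split it into a regular and an oscillating part. Section 3 deduces the Theorem and the Corollary, and Section 4 concludes. Appendix A treats the transport problem. Appendix B proves the asymptotic lemma used in Section 2.

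## 2. Generating function

### 2.1 Spectral densities

We use the variables
$$y=\frac1{e^\chi-1},\qquad z=\tanh\frac\chi4,\qquad s=\frac1{2\sinh(\chi/2)}=\frac{1-z^2}{4z},$$
and the derivation $D=z\,\frac{d}{dz}=s^{-1}\frac d{d\chi}=-s\frac d{dy}$. They satisfy
$$s^2=y(1+y),\quad Ds=-s\cosh\tfrac\chi2,\quad \frac zs=4\sinh^2\tfrac\chi4,\quad \frac1{sz}=4\cosh^2\tfrac\chi4.\tag{9}$$
Let $\mathcal S[f](y)=\int_0^1f(t)\,dt/(y+t)$ and $G=\mathcal S[N\rho]$. Since $dF/d\chi=N(1+y)-s^2G$,
$$\Phi:=\frac{d^2F}{d\chi^2}=s^2\Big[\frac d{dy}(s^2G)-N\Big].\tag{10}$$
The function $\Phi$ is holomorphic for $|\operatorname{Im}\chi|<\pi$.

Take $N\ge2$. To each symmetry class we attach parameters $m,A,B$ and $L=m+(A+B)/2$:

| $\beta$ | $m$ | $A$ | $B$ | $M$ |
|---|---|---|---|---|
| 1 | $N-1$ | $2a+1=\hat a$ | $2b+1$ | $2L+1$ |
| 2 | $N$ | $a=\hat a$ | $b$ | $2L$ |
| 4 | $2N$ | $a-1=2\hat a$ | $b-1$ | $L+\frac12$ |

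For $y>0$ define
$$\begin{aligned}P_\ell&=y^\ell\,{}_2F_1(-\ell,-\ell-A;-2\ell-A-B;-1/y),\\ Q_\ell&=y^{-\ell-1}\,{}_2F_1(\ell+1,\ell+A+1;2\ell+A+B+2;-1/y),\end{aligned}\tag{11}$$
$$u_\ell=y^{A/2}(1+y)^{B/2}P_\ell,\qquad v_\ell=y^{-A/2}(1+y)^{-B/2}Q_\ell,$$
$$r=\frac{m(m+A)(m+B)(m+A+B)}{4L^2(4L^2-1)}=\frac1{16}+O(N^{-2}).$$

For the rest of this subsection assume $B>-1$. This is a restriction only for $\beta=4$, and it is removed in Section 2.5. The polynomials $\pi_\ell(t)=(-1)^\ell P_\ell(-t)$ are monic and orthogonal for $w=t^A(1-t)^B$. If $h_\ell$ are their squared norms, then
$$r=h_m/h_{m-1},\qquad Q_\ell=(-1)^\ell h_\ell^{-1}\mathcal S[w\pi_\ell].\tag{12}$$
Put $w_1=t^{(A-1)/2}(1-t)^{(B-1)/2}$ and
$$\mathcal K=w\sum_{\ell<m}\frac{\pi_\ell^2}{h_\ell},\qquad \mathcal J=\frac{L}{h_{m-1}}\,w_1\pi_m\int_0^tw_1\pi_{m-1}.$$

We quote two results of Adler, Forrester, Nagao and van Moerbeke. The first [11, eq. (2.19)] is
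$$\big(t(1-t)w_1\pi_\ell\big)'=w_1\big(-e_\ell\pi_{\ell+1}+\tilde e_\ell\pi_{\ell-1}\big),\tag{13}$$
with positive coefficients and with $\pi_{-1}=0$. The second is their summation formulae [11, Section 4]. After simplification with (13), these read
$$N\rho=\begin{cases}\mathcal K+\mathcal J+\text{const}\cdot w_1\pi_m,&\beta=1,\ N\text{ odd},\\ \mathcal K,&\beta=2,\\ \frac12(\mathcal K+\mathcal J),&\beta=4.\end{cases}\tag{14}$$

The Christoffel–Darboux formula and the equation $(t(1-t)w\pi_\ell')'=-\ell(\ell+A+B+1)w\pi_\ell$ give
$$\big(t(1-t)\mathcal K\big)'=-2Lw\pi_m\pi_{m-1}/h_{m-1}.$$
Apply $\mathcal S$, integrating by parts on the left and using orthogonality on the right. The result is
$$\frac d{dy}\big(s^2\mathcal S[\mathcal K]\big)-m=2Lr\,u_{m-1}v_m=2L\,(u_mv_{m-1}-1).\tag{15}$$

### 2.2 Regular and oscillating parts

Let
$$\mathcal R=\{|\operatorname{Re}\chi|\le2\pi,\ 0\le\operatorname{Im}\chi\le2\pi\}\setminus\{0,2\pi i\}.$$
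Functions are continued to $\mathcal R$ from $\chi>0$, so that $0\le\arg z\le\pi$ and $-\pi\le\arg s\le0$. The line $\operatorname{Im}\chi=\pi$ corresponds to the spectrum: there $z=e^{i\theta}$ and $-y=\sin^2(\theta/2)$. Below this line $|z|<1$.

Consider an $N$-dependent function $f$, continuous on $\mathcal R$ and holomorphic inside. We call it *regular* if there are entire functions $f_j(\chi)$ such that:

- for every $p$, $f=\sum_{j<p}f_jN^{-j}+O(N^{-p})$ uniformly on $\mathcal R$;
- on each compact set, $|f_j|\le K^{j+1}j!$ for some $K$ and all $j$.

We call $f$ a *unit* if in addition $f_0=1$ and $Df$ is regular with coefficients $Df_j$.

The second condition is the usual Gevrey bound [12]. It is preserved by sums, products, reciprocals of series starting with 1, and affine changes of $N$. In particular, regular functions form an algebra containing all rational functions of $N$ that are bounded at infinity.

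**Lemma.** *Let $\ell\in\{m-1,m\}$ and $\nu=\ell+\frac12(A+B+1)$. There are units $H,H^\pm$ such that*
$$s^{1/2}v_\ell=(4z)^\nu H,\qquad s^{1/2}u_\ell=4^{-\nu}\big(z^{-\nu}H^-+\omega z^\nu H^+\big),\qquad\omega=e^{-i\pi(A+1/2)}.\tag{16}$$
*For every unit $f$ and either sign, there is a unit $f^\sharp$ with*
$$D\big(s^{-1/2}z^{\pm\nu}f^\sharp\big)=\pm\nu\,s^{-1/2}z^{\pm\nu}f.\tag{17}$$

The proof is in Appendix B. The next three subsections use the Lemma to establish the following splitting.

**Proposition.** *In the part of $\mathcal R$ where $|z|<1$ we have $\Phi=Ns^2S+\Theta$. Here $S$ is regular, $S_0=2\sinh^2(\chi/4)$, and*
$$\Theta=\frac{\Gamma(1+2/\beta)}{4^{2/\beta}}\,e^{-i\pi(\hat a+1/2)}\,(Ms)^{2-2/\beta}z^M\Big[1+O\big(N^{-1/2}|z|^{-2}\big)\Big].\tag{18}$$

We write $W[f,g]=f\,Dg-g\,Df$. By (9),
$$W\big[s^{1/2}z^\lambda f,\ s^{-1/2}z^{\lambda'}g\big]=z^{\lambda+\lambda'}\Big[\big(\lambda'-\lambda+\cosh\tfrac\chi2\big)fg+W[f,g]\Big].\tag{19}$$
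If $f$ and $g$ are units, then $W[f,g]$ is regular and $O(1/N)$. In the rest of this section, $\nu=L-\frac12$ and $f,f^\pm,g$ denote units.

### 2.3 The case $\beta=1$

Put $I=\int_y^\infty v_{m-1}\,dy/s$ and $X=Lu_mI/s$. We first show that
$$G=\mathcal S[\mathcal K]+X.\tag{20}$$

By (11), $X$ is a convergent series $y^{-1}+\cdots$ at infinity, so it is single-valued off $[-1,0]$. Since $A,B>-1$, it grows at the endpoints at most like a power greater than $-1$ of the distance.

On either side of the cut, the constant phases of the algebraic factors in $u_m/s$ and $v_{m-1}/s$ multiply to $-1$. The jump of $Q_{m-1}$ is given by (12). Plemelj's formula therefore yields $X=\mathcal S[\mathcal J+\text{const}\cdot w_1\pi_m]$.

For odd $N$, (14) now shows that $G-\mathcal S[\mathcal K]-X$ is a multiple of $\mathcal S[w_1\pi_m]$. Its coefficient of $1/y$ is $N-m-1=0$. Integrating (13) shows that $\int_0^1w_1\pi_m>0$ for even $m$, so the multiple is zero.

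For even $N$, suppose first that $a+b$ is irrational. Each coefficient of (20) at $y=\infty$ is then a rational function of $N$ without poles at the integers. For the moments this follows from Kadell's integral (see [13]), and for $X$ it follows from (11). The identity thus passes from odd $N$ to all $N\ge2$, and then to all $a,b$ by continuity.

Combining (10), (15) and (20) gives
$$\boxed{\ \Phi=Ls\,W[su_m,I]-(2L+1)s^2.\ }\tag{21}$$
Since $I=\int_0^zv_{m-1}\,dz/z$, the Lemma gives
$$I=\frac{4^\nu}{\nu}s^{-1/2}z^\nu g,\qquad su_m=4^{-\nu-1}s^{1/2}\big(z^{-\nu-1}f^-+\omega z^{\nu+1}f^+\big).$$
Apply (19). The $f^-$ term, together with $-(2L+1)s^2$, equals $Ns^2S$ for a regular $S$. By (9), $S_0=2\cosh^2(\chi/4)-2$, as required. The $f^+$ term is
$$\Theta=\frac{L\omega}{4\nu}\,s\,z^{2L}\Big[\cosh\tfrac\chi2-1+O(N^{-1})\Big].$$
Since $\cosh\frac\chi2-1=z/(2s)$, this equals $\frac\omega8z^M[1+O(N^{-1}|z|^{-2})]$, which proves (18).

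### 2.4 The case $\beta=2$

Equations (10) and (15) give
$$\boxed{\ \Phi=2Lr\,s^2u_{m-1}v_m.\ }\tag{22}$$
By (16),
$$\Phi=8Lr\,s\,\big(zf^-g+\omega z^{2L}f^+g\big).$$
The first term is $Ns^2S$ with $S_0=z/(2s)=2\sinh^2(\chi/4)$. The second is $\frac\omega4Ms\,z^M[1+O(N^{-1})]$, which proves (18).

### 2.5 The case $\beta=4$

Put $Y=\int_0^yu_{m-1}\,dy/s$, which converges because $A>-1$. Suppose first that $b>0$. Since $m-1$ is odd, (13) shows that
$$Y=s\,y^{A/2}(1+y)^{B/2}R(y)$$
for a polynomial $R$ of degree $m-2$, and that $\mathcal J(t)=-Lw(t)\pi_m(t)R(-t)/h_{m-1}$. Orthogonality gives $\mathcal S[\mathcal J]=-LrQ_mR=-Lr\,v_mY/s$. Hence (10), (14) and (15) yield
$$\boxed{\ \Phi=\tfrac12Lr\,s\,W[Y,sv_m].\ }\tag{23}$$
For fixed $y>0$ both sides are real-analytic in $b>-1$, so (23) holds in that whole range.

Since $DY=-u_{m-1}$, the Lemma gives
$$Y=\frac{4^{-\nu}}\nu\Big(s^{-1/2}z^{-\nu}f^--\omega s^{-1/2}z^\nu f^++d_N\Big),\qquad sv_m=4^{\nu+1}s^{1/2}z^{\nu+1}g,\tag{24}$$
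with a constant $d_N$ that we must evaluate.

On $z=e^{i\theta}$ we use the Hilb-type formula [14, Theorem 8.21.12], valid for $A>-1$ and all real $B$. It implies that, for some constant $\kappa_N$,
$$u_{m-1}=\kappa_N\Big[\Big(\frac\theta{\sin\theta}\Big)^{1/2}J_A(\nu\theta)+\epsilon(\theta)\Big].$$
Here $\epsilon=O(\nu^{-3/2})$ both in $L^1(0,\pi/2)$ and uniformly near $\pi/2$.

Near $\theta=\pi/2$, (16) reads
$$u_{m-1}=2\cdot4^{-\nu}e^{-i\pi A/2}\Big(\frac2{\sin\theta}\Big)^{1/2}\Big[\cos\big(\nu\theta-\tfrac{\pi A}2-\tfrac\pi4\big)+O(\nu^{-1})\Big].$$
Comparison with the large-argument form of $J_A$ gives
$$\kappa_N=2\cdot4^{-\nu}e^{-i\pi A/2}\sqrt{\pi\nu}\,[1+O(\nu^{-1})].$$
Now integrate by parts, using $\int_0^\infty J_A=1$ and $\int_x^\infty J_A=O(x^{-1/2})$:
$$Y\big|_{z=i}=-i\int_0^{\pi/2}u_{m-1}\,d\theta=-i\kappa_N\big[\nu^{-1}+O(\nu^{-3/2})\big].$$
The first two terms in the bracket of (24) are $O(1)$ at $z=i$. Since $A=2\hat a$ and $M=\nu+1$, we conclude that
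$$d_N=2\sqrt{\pi M}\,e^{-i\pi(\hat a+1/2)}\big[1+O(N^{-1/2})\big].$$

Insert (24) into (23) and apply (19). The common prefactor is $2Lrs/\nu=\frac s8[1+O(N^{-1})]$, and there are three terms:

- The $f^-$ term is $Ns^2S$, with $S$ regular and $S_0=z/(2s)$.
- The $f^+$ term is $O(|s||z|^{2M-1})$.
- The $d_N$ term is $\frac18d_NMs^{3/2}z^M[1+O(N^{-1})]$.

The last two together give (18), because $\Gamma(3/2)/2=\sqrt\pi/4$ and $|s|$ is bounded below on $\mathcal R$. This completes the proof of the Proposition. ∎

### 2.6 Comparison with known cases

As $\chi\to0$, formulae (22) and (23) give $C_2=2Lr$ and $C_2=Lr(2L-1)/(2L-2)$ respectively. For a cavity these agree with the exact shot noise of Savin and Sommers [15].

For $\beta=1$, $N=2$ and $a=b=0$, direct integration gives $N\rho-\mathcal K=12(t-\frac12)^2$. Its transform is $12(y+\frac12)[(y+\frac12)\chi-1]$, which equals $X$, as (20) requires.

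## 3. Cumulants of large order

Since $\Phi$ is real on the real axis, Cauchy's formula gives, for $k\ge2$,
$$C_k=\mathcal C_k[\Phi],\qquad \mathcal C_k[f]:=\frac{(k-2)!}\pi\operatorname{Im}\int_{2\pi}^{-2\pi}f(\chi)\,\chi^{1-k}\,d\chi .$$
The path lies in $\mathcal R$, below $\operatorname{Im}\chi=\pi$. We move it upwards for the regular part and downwards for $\Theta$.

### 3.1 The regular part

Take the path that follows the vertical sides of $\mathcal R$ and crosses at height $2\pi(1-1/k)$. On it,
$$|\chi|^{1-k}\le e\,(2\pi)^{1-k},\qquad |s|^2=O(|\chi-2\pi i|^{-2}).$$
Hence $\int|s|^2|d\chi|=O(k)$. For every $f$ that is bounded and continuous on $\mathcal R$ and holomorphic inside, it follows that
$$|\mathcal C_k[Ns^2f]|\le K_0E_k\sup_{\mathcal R}|f|,$$
with an absolute constant $K_0$. Set $\tilde c_{k,j}=\mathcal C_k[s^2S_j]$. Since $S$ is regular, uniformly in $k\ge2$,
$$\mathcal C_k[Ns^2S]=\sum_{j<p}\tilde c_{k,j}N^{1-j}+O(N^{-p}E_k),\qquad N|\tilde c_{k,j}|\le K_0K^{j+1}j!\,E_k.\tag{25}$$

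### 3.2 The oscillating part

By (18), $|\Theta|=O(N^{3/2}|z|^{M-4})$. For $k\le(1-\varepsilon)M$ and large $N$ the integrand therefore vanishes at the origin, and the path can be lowered onto the real segment.

Suppose first that $k<M/2$. On $0<x\le2\pi$ we have $(2\pi/x)\tanh(x/4)\le\pi/2$, so
$$\Big(\tanh\frac x4\Big)^{M-4}\Big(\frac{2\pi}x\Big)^{k-1}\le\frac{\pi^2}4\,e^{(M-6)\psi(1/2)}.$$
Since $\psi(1/2)=-0.044\ldots<0$, the ratio $\mathcal C_k[\Theta]/E_k$ is exponentially small, uniformly in $k$. Taking $k$ fixed in (25) now identifies $\tilde c_{k,j}$ with the coefficient $c_{k,j}$ of (3). This proves the first line of (6).

It also proves the last assertion of the Theorem. Indeed, if $p\le N/(2K)$, successive terms of $\sum_{1\le j<p}K^{j+1}j!\,N^{-j}$ decrease by at least a factor 2, so the sum is $O(1/N)$.

Now let $M/2\le k\le(1-\varepsilon)M$. At $\chi=x>0$, the main term of (18) has phase $e^{-i\pi(\hat a+1/2)}$. At $\chi=-x$ we have $\arg z=\pi$ and $\arg s=-\pi$, so by (4) the phase is
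$$e^{i\pi(M-2+2/\beta-\hat a-1/2)}=e^{i\pi(\hat b+1/2)}.$$
Taking imaginary parts and allowing for the orientation, the main term contributes
$$\Lambda_k\,\frac{(k-2)!}\pi\,\frac{\Gamma(1+2/\beta)}{4^{2/\beta}}\int_0^{2\pi}\big(Ms(x)\big)^{2-2/\beta}\Big(\tanh\frac x4\Big)^Mx^{1-k}\,dx.\tag{26}$$

The function $\log\tanh(x/4)-\alpha\log x$ has derivative $s(x)-\alpha/x$. Its unique maximum $x(\alpha)$ stays in a compact subset of $(0,2\pi)$. At that point $Ms=k/x$, and the second derivative is $-\alpha x^{-2}(\frac x2\coth\frac x2-1)$.

Near $x=0$ we have $x^{-\alpha}\tanh(x/4)\le x^\varepsilon/4$, and a fixed power of this factor absorbs any fixed negative power of $x$. Laplace's method thus applies uniformly in $\alpha$. It shows that (26) equals $\Lambda_k\Omega_kE_k[1+O(N^{-1})]$.

The same estimate with the extra weight $|z|^{-2}$ bounds the error in (18) by $O(N^{-1/2}\Omega_kE_k)$. Together with (25), this proves the Theorem. ∎

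### 3.3 The threshold

By the last assertion of the Theorem, (6) holds with error $O(1/N)$ in place of $O(N^{-p})$, uniformly in $p\le\gamma N$. In the second range of (6), with $\varepsilon=\frac14$,
$$\Omega_k\asymp M^{-1/2-2/\beta}e^{M\psi(k/M)},$$
and $\psi$ is increasing. For $k-\alpha_*M=O(\log M)$, Taylor's formula gives $\Omega_k\asymp e^{\lambda_*(k-k_*)}$.

Fix a large $t$. For $2\le k\le k_*-t$, the left side of (6) is $O(e^{-\lambda_*t}+N^{-1})$, which is below $\eta$.

On the other hand, $\Lambda_k$ is a nonzero constant on at least one parity class. Choose $k$ in that class with $k_*+t\le k<k_*+t+2$. The left side of (6) then has modulus at least a positive multiple of $e^{\lambda_*t}$, which exceeds $\eta$. This proves (8).

Finally, $\Omega_k$ is exponentially large when $k/M$ stays in a compact subset of $(\alpha_*,1)$, whereas $C_k^{[p]}=O(E_k)$. This gives the rest of the Corollary. ∎

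## 4. Conclusions

For cavities with a fixed difference of channel numbers, the arcsine law used in [1] describes the averaged charge cumulants up to about 60% of the total number of channels. No fixed number of corrections extends this range. The obstruction is the oscillating part of the density, continued off the spectrum. The symmetry class changes its amplitude but not its exponential rate, which is why $\beta$ enters (8) only through the logarithm.

We have not treated orders $k\ge(1-o(1))M$, leads whose difference grows with $N$, or other values of $\beta$. The form of (7) suggests that the Theorem holds for every $\beta>0$, but we leave this as a conjecture.

## Appendix A. Counting statistics in open cavities

For a cavity with ideal leads, put $N=\min(N_1,N_2)$ and $\mu=|N_1-N_2|$. The transmission eigenvalues follow (1) with $a=\frac\beta2(\mu+1)-1$ and $b=0$ [1, Appendix A]. Hence $\hat a=\mu$, $\hat b=2/\beta-1$, $M=N_1+N_2$, and
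$$\Lambda_k=\begin{cases}(-1)^\mu-(-1)^k,&\beta=1,\\(-1)^\mu+(-1)^k,&\beta=2,\\(-1)^\mu,&\beta=4.\end{cases}$$

The threshold is visible in the signs. Take equal leads and $\beta=2$ or $4$. By (6), the even cumulants alternate in sign, like the Bernoulli numbers, for $k\le k_*-O(1)$. They are all positive for $k_*+O(1)\le k\le(1-\varepsilon)M$.

We now show that, for $\beta=2$ and fixed $\mu$, a number of terms linear in $N$ is enough. Precisely, *there is $K_\varepsilon$ such that, for large $N$,*
$$|C_k-C_k^{[p]}|\le e^{-N}E_k\qquad\text{whenever } 2\le k\le(1-\varepsilon)M \text{ and } p\ge K_\varepsilon N.$$

Novaes' formula [8] gives $\tau_n$ as the value at $\xi=N$ of the rational function
$$\tau_n(\xi)=\sum_{i=0}^{n-1}\frac{(-1)^i}{n!}\binom{n-1}i\frac{(\xi-i)_n(\xi+\mu-i)_n}{(2\xi+\mu-i)_n},$$
where $(\cdot)_n$ is the rising factorial. For $n\le k$ and large $N$, all its poles lie inside the circle $|\xi|=(1-\varepsilon/2)N$.

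On that circle, each linear factor of the numerator has modulus at most $4N$. Each factor of the denominator has modulus at least $\varepsilon N/2$. Thus $|\tau_n(\xi)|\le(64N/\varepsilon)^n/n!\le e^{64N/\varepsilon}$.

The moduli of the coefficients in (2) add up to at most $k^k\le(2\pi e)^kE_k$. Cauchy's estimate for the Laurent series at infinity therefore gives
$$|c_{k,j}|N^{1-j}\le(2\pi e)^ke^{64N/\varepsilon}(1-\varepsilon/2)^{j-1}E_k.$$
The series converges to $C_k$ at $\xi=N$, and summing this bound over $j\ge p$ proves the claim.

## Appendix B. Large $N$ asymptotics for Jacobi functions

We prove the Lemma by the Liouville–Green method, following Olver [16, Chapter 10].

**Paths.** In the $z$ variable, the closure of $\mathcal R$ is the closed upper half-plane, including $\infty$, with two discs removed. These discs are centred on the real axis and contain $\pm1$.

We integrate from $0$ to $z$ along the imaginary axis to $i|z|$, and then along the circle $|\zeta|=|z|$. These paths stay in the closure of $\mathcal R$, have bounded length in the variable $\chi$, and satisfy $|\zeta|\le|z|$.

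**The function $v_\ell$.** Both $s^{1/2}u_\ell$ and $s^{1/2}v_\ell$ solve the Jacobi equation in the normal form [14, (4.24.2)]:
$$D^2U=(\nu^2+V)U,\qquad V=\tfrac14\big(A^2-\tfrac14\big)(e^\chi-1)-\tfrac14\big(B^2-\tfrac14\big)(1-e^{-\chi}).$$
Note that $V\,dz/z=sV\,d\chi$ and that $sV$ is entire.

By (11), $H=(4z)^{-\nu}s^{1/2}v_\ell$ is holomorphic at $z=0$ with $H(0)=1$. It satisfies $D^2H+2\nu DH=VH$. Define entire functions of $\chi$ by
$$H_0=1,\qquad H_{j+1}=-\tfrac12DH_j+\tfrac12\int_0^zVH_j\,\frac{d\zeta}\zeta .$$
Since $D=2\sinh(\chi/2)\,d/d\chi$, Cauchy's estimate on $j$ nested discs with radii spaced by $1/j$ gives $|H_j|\le(Kj)^j$ on each compact set.

The remainder $\delta=H-\sum_{j\le p}H_j\nu^{-j}$ satisfies
$$\delta(z)=\frac1{2\nu}\int_0^z\Big[1-\Big(\frac\zeta z\Big)^{2\nu}\Big]\big(V\delta+2\nu^{-p}DH_{p+1}\big)\frac{d\zeta}\zeta .\tag{27}$$
On our paths the square bracket is bounded by 2, and the forms $V\,d\zeta/\zeta$ and $dH_{p+1}$ have bounded variation. Gronwall's inequality gives $\delta=O(\nu^{-p-1})$, and differentiating (27) gives $D\delta=O(\nu^{-p})$. Thus $H$ is a unit. By dominated convergence in (27), it has a limit $H(\infty)$ as $z\to\infty$.

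**The function $u_\ell$.** The reflection $\tilde f(z)=\overline{f(1/\bar z)}$ corresponds to $\chi\mapsto\bar\chi+2\pi i$. It preserves $\mathcal R$, $V$ and the class of units, and it changes the signs of $D$ and $\cosh(\chi/2)$.

Put $H^+=H/H(\infty)$ and $H^-=\widetilde{H^+}$. Then $z^{\pm\nu}H^\pm$ are independent solutions. They are complex conjugates on $|z|=1$, and $H^-\to1$ as $z\to0$. Since $s^{1/2}u_\ell\sim(4z)^{-\nu}$ as $z\to0$,
$$s^{1/2}u_\ell=4^{-\nu}\big(z^{-\nu}H^-+\lambda z^\nu H^+\big)$$
for some constant $\lambda$.

On $|z|=1$ we have $\arg y=-\pi$ and $1+y>0$, so $e^{i\pi(A/2+1/4)}s^{1/2}u_\ell$ is real. By the independence of the two solutions, this forces $\lambda=\omega$. Hence (16) holds.

**Primitives.** With the upper sign, (17) reads $(\nu+\mathcal D)f^\sharp=\nu f$, where $\mathcal D=D+\frac12\cosh\frac\chi2$. The operator
$$g\mapsto s(z)^{1/2}z^{-\nu}\int_0^zs(\zeta)^{-1/2}\zeta^\nu g(\zeta)\,\frac{d\zeta}\zeta$$
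inverts $\nu+\mathcal D$ on bounded functions, and we use it to define $f^\sharp$.

On $\mathcal R$ we have $|s|\asymp|z|+|z|^{-1}$, so $|s(z)/s(\zeta)|=O(|z/\zeta|)$ on our paths. The inverse is therefore bounded in the supremum norm, uniformly in large $\nu$.

The formal solution is $\sum_{i\ge0}(-\mathcal D/\nu)^if$. Its coefficients are entire, and they obey the Gevrey bound by the same nested Cauchy estimates. Its truncations solve the equation up to any prescribed power of $1/\nu$, so they approximate $f^\sharp$ to the same accuracy. The equation itself then gives the expansion of $Df^\sharp$. Thus $f^\sharp$ is a unit, and the lower sign follows by reflection. ∎

## References

[1] G. Livan, P. Vivo, *Acta Phys. Pol. B* **42**, 1081 (2011); arXiv:1103.2638.

[2] L. S. Levitov, G. B. Lesovik, *JETP Lett.* **58**, 230 (1993).

[3] F. Mezzadri, N. J. Simm, *J. Math. Phys.* **52**, 103511 (2011); **53**, 053504 (2012).

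[4] Ya. M. Blanter, H. Schomerus, C. W. J. Beenakker, *Physica E* **11**, 1 (2001); O. M. Bulashenko, *J. Stat. Mech.* P08013 (2005).

[5] M. Novaes, *Phys. Rev. B* **75**, 073304 (2007).

[6] G. Berkolaiko, J. Kuipers, *New J. Phys.* **13**, 063020 (2011).

[7] P. J. Forrester, A. A. Rahman, N. S. Witte, *J. Math. Phys.* **58**, 113303 (2017); A. A. Rahman, P. J. Forrester, arXiv:1908.04963.

[8] M. Novaes, *Phys. Rev. B* **78**, 035337 (2008).

[9] M. V. Berry, *Proc. R. Soc. A* **461**, 1735 (2005); C. Flindt et al., *Proc. Natl. Acad. Sci. USA* **106**, 10116 (2009).

[10] P. J. Forrester, N. E. Frankel, T. M. Garoni, *J. Math. Phys.* **47**, 023301 (2006); P. Desrosiers, P. J. Forrester, *Nucl. Phys. B* **743**, 307 (2006).

[11] M. Adler, P. J. Forrester, T. Nagao, P. van Moerbeke, *J. Stat. Phys.* **99**, 141 (2000); arXiv:solv-int/9907001.

[12] W. Balser, *Formal Power Series and Linear Systems of Meromorphic Ordinary Differential Equations* (Springer, 2000).

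[13] F. Mezzadri, A. K. Reynolds, B. Winn, *Nonlinearity* **30**, 1034 (2017).

[14] G. Szegő, *Orthogonal Polynomials*, 4th ed. (American Mathematical Society, 1975).

[15] D. V. Savin, H.-J. Sommers, *Phys. Rev. B* **73**, 081307(R) (2006).

[16] F. W. J. Olver, *Asymptotics and Special Functions* (Academic Press, 1974).
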